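# Optimal Population Control for the Self-Adaptive $(\mu/\mu_I,\lambda)$-ES on Noisy Strongly Convex Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive population control is analyzed for the self-adaptive $(\mu/\mu_I,\lambda)$-ES with normal mutation strength sampling. It sets the population size proportional to the number of generations that the mutation strength needed for its last halving. The objective is any $C^2$ strongly convex function with condition number at most $L$. The noise is additive, has a positive Lipschitz density, and has unknown strength $\sigma_\zeta\ge0$.

Assume a large dimensionality $N$, a learning parameter with fixed $N\tau^2<1/L$, and a sufficiently large initial mutation length $R$. Then the ES reaches accuracy $\varepsilon$ with high probability after $O(N\ln(2+R^2/\varepsilon)+N^2\sigma_\zeta^2/\varepsilon^2)$ evaluations, unless $\varepsilon/R^2$ is doubly exponentially small in $\sqrt N$. If the Hessian has a known Lipschitz constant $\rho>0$ in the Frobenius norm and $N\tau^2<1/(3L)$, a variant lowers the second term to $\rho\sigma_\zeta^2(N/\varepsilon)^{3/2}$ for $\varepsilon\le\rho^6\sigma_\zeta^4/N$.

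For $L>1$, $\varepsilon\le R^2/(16L)$, and noise of finite Fisher information, both noise terms are optimal up to constants among all algorithms. The logarithmic term is optimal among algorithms that see only the outcome of selection. With log-normal sampling, in contrast, there is a noisy function in these classes on which no population control makes the ES converge to the optimizer.

## 1 Introduction

Under additive noise, an Evolution Strategy (ES) with a fixed population stalls at a residual distance that shrinks as the population grows [AB02]. A large population, however, wastes evaluations as long as the noise is negligible. Adaptive population control is meant to resolve this conflict. Several schemes are in use [HB16, NH17, NA18], and they are compared in [OB24c].

As groundwork for a theory of such schemes, Omeradzic and Beyer [OB24b] studied mutation strength adaptation for large populations on the noise-free sphere. They measure the steady-state mutation strength as a fraction $\gamma$ of the largest value that gives positive progress. For self-adaptation they derive the approximation $\gamma^2\simeq1-N\tau^2$. They also find that normal sampling ($\sigma\mathrm{SA}_N$) and log-normal sampling ($\sigma\mathrm{SA}_L$) behave almost alike for small $\tau$.

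This paper takes up the question behind that work. Can population control make an ES as efficient as the best possible algorithm, without knowledge of the noise strength?

For $L\ge1$ and $\rho\in[0,\infty]$, let $\mathcal F(L,\rho)$ be the set of $f\in C^2(\mathbb R^N)$ with

$$
I\preceq\nabla^2f\preceq LI,\qquad \|\nabla^2f(\mathbf u)-\nabla^2f(\mathbf v)\|_F\le\rho\|\mathbf u-\mathbf v\| .
$$

The second condition is void for $\rho=\infty$. Normalizing the smallest curvature to one is no restriction, since the ES is invariant under scaling of the fitness. The optimizer is denoted by $\hat{\mathbf y}$, and $\mathbf y$ is called *$\varepsilon$-optimal* if $f(\mathbf y)-f(\hat{\mathbf y})\le\varepsilon$.

An evaluation at $\mathbf y$ returns $f(\mathbf y)+\sigma_\zeta\zeta$. The variates $\zeta$ are independent and have a common density $p$ that is positive and Lipschitz continuous, hence bounded. No moments are required, so Cauchy noise is covered as well as Gaussian noise.

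**Algorithm 1** ($(\mu/\mu_I,\lambda)$-$\sigma\mathrm{SA}_N$-ES with population control). Initialize $\mathbf y$, $\sigma$, and $T_0=\lceil\sqrt N\rceil$. For the epochs $j=0,1,2,\dots$ do the following.

1. Set $s_j=\sigma$ and
$$
M_j=\max\Big\{1,\min\big\{(T_j/\sqrt N)^{B-1},(\rho s_j)^{-2}\big\}\Big\},\qquad \mu=\lceil\mu_0T_jM_j\rceil,\qquad\lambda=\lceil\mu/\vartheta\rceil .
$$
2. If $C_0Ns_j^2/M_j\le\varepsilon$, return $\mathbf y$.
3. Repeat the following generation until $\sigma\le s_j/2$.
   - For $l=1,\dots,\lambda$, sample $\tilde\sigma_l=\sigma(1+\tau\mathcal N_l(0,1))$ and $\tilde{\mathbf y}_l=\mathbf y+\tilde\sigma_l\mathcal N_l(\mathbf 0,I)$. Evaluate each $\tilde{\mathbf y}_l$ once.
   - Recombine the $\mu$ best offspring: $\mathbf y\gets\frac1\mu\sum_m\tilde{\mathbf y}_{m;\lambda}$ and $\sigma\gets\big|\frac1\mu\sum_m\tilde\sigma_{m;\lambda}\big|$.
4. Let $T_{j+1}$ be the number of generations spent in Step 3.

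A generation is that of [OB24b, Alg. 2]. The absolute value is only a convention, because the sign of $\sigma$ does not affect the offspring distribution. The conventions $0^{-2}=\infty$ and $\infty^{-2}=0$ apply. For $B=1$ the control is simply

$$
\mu=\lceil\mu_0\cdot(\text{last halving time of }\sigma)\rceil. \tag{1}
$$

The main result is Theorem 1 in Sec. 3.3. It assumes large $N$, fixed $N\tau^2<1/(BL)$, and an initial mutation length $R=\sqrt N\sigma^{(0)}$ with

$$
\|\mathbf y^{(0)}-\hat{\mathbf y}\|\le R,\qquad \sigma_\zeta\le R^2/\sqrt N. \tag{2}
$$

Overestimating $R$ is cheap, since it enters only through $\Lambda=\ln(2+R^2/\varepsilon)$. If $\Lambda\le e^{\sqrt N}$, a constant $\mu_0$ suffices. With high probability, an $\varepsilon$-optimal point is then returned after

$$
O\big(N\Lambda+\sigma_\zeta^2(N/\varepsilon)^2\big)\ \text{ evaluations for }B=1, \tag{3}
$$

$$
O\big(N\Lambda+\rho\,\sigma_\zeta^2(N/\varepsilon)^{3/2}\big)\ \text{ evaluations for }B=3,\ \ \varepsilon\le\rho^6\sigma_\zeta^4/N . \tag{4}
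$$

The implied constants depend only on $L$, $\vartheta$, $p$, and $N\tau^2$.

The noise terms in (3) and (4) are the minimax rates of methods that use function values. The first rate is due to Shamir [Sha13]. For the second, the exponent of $\varepsilon$ is classical [PT90], and the dependence on $N$ and $\rho$ was determined asymptotically in [YWH+24]; see also [APT20].

Much less is known for methods that use only rankings.

- Noisy pairwise comparisons are studied in [JNR12, Kum17]. The mirror descent method of [Kum17] attains Shamir's rate up to a logarithmic factor, at a fixed noise level that enters its parameters.
- A comparison-based model-fitting method has error $O(1/n)$ after $n$ evaluations on quadratics with Gaussian noise [CT16]. That paper leaves non-Gaussian noise and the rate $n^{-2/3}$ for non-quadratic functions as future work.
- An ES without large mutations cannot beat $n^{-1/2}$ [ACT15]. Polynomial rates with resampling, including resampling tied to $\sigma$, are derived in [ALT14] from assumptions on the noise-free run.
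- The rate $1/n$ of the pcCMSA-ES on ellipsoids rests on experiments and approximate evolution equations [HB16, BH17].
- The proofs of linear convergence in [TAH21, MFSA24, Gis26] concern noise-free functions and fixed populations.

To my knowledge, no ES has been shown to be optimal simultaneously in the dimensionality, the noise strength, and the accuracy.

Sec. 2 determines the effect of selection in one generation, uniformly in the noise strength. Sec. 3 analyzes the population control. Sec. 4 gives the matching lower bounds, and Sec. 5 shows that log-normal sampling fails. Sec. 6 concludes.

## 2 Progress and Self-Adaptation Response for Large Populations

In Secs. 2 and 3, the parameters $L$, $\vartheta\in(0,1)$, $p$, $B$, and $\alpha=N\tau^2\in(0,1)$ are fixed. The letters $c$ and $C$ denote positive constants that depend only on these parameters. The symbol $o(1)$ denotes a quantity bounded by a null sequence in $N$ with the same dependence. In this section they may also depend on a constant $K$, which is fixed in Sec. 3.2. Throughout, $N$ is sufficiently large, $\hat{\mathbf y}=\mathbf 0$, and $f(\mathbf 0)=0$.

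Three standard facts on a standard Gaussian vector $\mathbf z$ are used:

- integration by parts, $\mathrm E[\mathbf zh]=\mathrm E[\nabla h]$;
- the Poincaré inequality, $\operatorname{Var}h\le\mathrm E\|\nabla h\|^2$;
- concentration, $\Pr[|h-\mathrm Eh|>r]\le2e^{-r^2/2}$ for 1-Lipschitz $h$.

For a state $(\mathbf y,\sigma)$, define

$$
\mathbf x=\mathbf y/\sigma,\qquad f_\sigma(\mathbf u)=f(\sigma\mathbf u)/\sigma^2,\qquad\nu=\sigma_\zeta/\sigma^2,\qquad S=\sqrt N+\nu .
$$

Note that $f_\sigma\in\mathcal F(L,\rho\sigma)$. An offspring is described by $\xi\sim\mathcal N(0,1)$, $\eta=1+\tau\xi$, and $\mathbf z\sim\mathcal N(\mathbf 0,I)$. Its normalized fitness is

$$
F=Q+\nu\zeta,\qquad Q=f_\sigma(\mathbf x+\eta\mathbf z).
$$

The law of $F$ has no atoms, and its support is an interval. Let $q$ be its $t$-quantile, and put

$$
\mathbf d(t)=\mathrm E[\eta\mathbf z\mid F<q],\qquad\psi(t)=\tau\,\mathrm E[\xi\mid F<q].
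$$

These are the normalized step and the self-adaptation response of an infinite population with truncation ratio $t$. Let $\mathcal J=[\vartheta/2,(1+\vartheta)/2]$.

**Lemma 1.** *Let $\|\mathbf x\|\le K\sqrt N$ and $t\in\mathcal J$. There are a number $\kappa\in[c_1/S,\,C_1/S]$, a symmetric matrix $H$, and a vector $\mathbf b$ such that*

$$
\mathbf d(t)=-\kappa(H\mathbf x+\mathbf b),\qquad(1-o(1))I\preceq H\preceq2LI,\qquad\|\mathbf b\|\le2L\sqrt N, \tag{5}
$$

$$
(1-o(1))\,\alpha\kappa\le-\psi(t)\le(1+o(1))\,\alpha L\kappa. \tag{6}
$$

*If $\nu\ge\sqrt N$ and $\rho<\infty$, then in addition*

$$
\|\mathbf b\|\le C\big(\sqrt N\rho\sigma+\|\mathbf x\|/\sqrt N\big). \tag{7}
$$

*Proof.* Assume first that $\nu>0$. Let $P$ be the distribution function of $\zeta$, and put

$$
w=P\big((q-Q)/\nu\big),\qquad\omega=\nu^{-1}p\big((q-Q)/\nu\big).
$$

Then $\mathrm Ew=t$, $\;t\mathbf d=\mathrm E[\eta\mathbf z(w-t)]$, and $t\psi=\tau\mathrm E[\xi(w-t)]$.

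*Step 1: fitness fluctuations.* The Poincaré inequality in $(\xi,\mathbf z)$ gives

$$
\operatorname{Var}Q\le L^2\,\mathrm E\big[(\eta^2+\tau^2\|\mathbf z\|^2)\|\mathbf x+\eta\mathbf z\|^2\big]\le CN .
$$

Hence $(F-\mathrm EQ)/S$ is uniformly tight. Moreover, $w\in[0,1]$ is a $(C/\nu)$-Lipschitz function of $Q$. It follows that

$$
|q-\mathrm EQ|\le CS,\qquad\|w-t\|_{L^2}\le C\sqrt N/S. \tag{8}
$$

*Step 2: integration by parts on the typical set.* Let $A$ be the largest of $|\eta-1|$, $\big|\|\mathbf z\|/\sqrt N-1\big|$, and $|\mathbf z\cdot\nabla f_\sigma(\mathbf x)|/N$. Define the cutoff

$$
\chi=\min\{1,\max\{0,\,2-N^{1/4}A\}\}.
$$

The function $A$ is $(C/\sqrt N)$-Lipschitz in $(\xi,\mathbf z)$, and $\mathrm EA\le C/\sqrt N$. Thus $\chi$ is 1-Lipschitz and $\Pr[\chi\ne1]\le Ce^{-c\sqrt N}$.

On $\{\chi>0\}$ one has $\eta=1+o(1)$ and $\|\mathbf z\|^2=(1+o(1))N$. On this set, the Hessian bounds give

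$$
(1-o(1))N\le\mathbf z\cdot\nabla f_\sigma(\mathbf x+\eta\mathbf z)\le(1+o(1))LN. \tag{9}
$$

Split $w-t$ into $\chi(w-t)$ and $(1-\chi)(w-t)$, and integrate the first part by parts. The terms containing $1-\chi$ or $\nabla\chi$ vanish almost everywhere on $\{\chi=1\}$. By Hölder's inequality and (8), each is at most $CN\Pr[\chi\ne1]^{1/4}/S$. Therefore

$$
t\mathbf d=-\mathrm E\big[\chi\omega\eta^2\nabla f_\sigma(\mathbf x+\eta\mathbf z)\big]+O(e^{-c\sqrt N}/S), \tag{10}
$$

$$
t\psi=-\tau^2\,\mathrm E\big[\chi\omega\,\mathbf z\cdot\nabla f_\sigma(\mathbf x+\eta\mathbf z)\big]+O(e^{-c\sqrt N}/S). \tag{11}
$$

*Step 3: the size of $\kappa$.* Define $\kappa=\mathrm E[\chi\omega]/t$. By (8), $|t\psi|\le\tau\|w-t\|_{L^2}\le C/S$. Together with (9) and (11), this gives $\kappa\le C_1/S$.

For the lower bound, let $\mathcal A$ be the event that $\chi=1$, $|\xi|\le2$, and $|Q-q|\le CS$. By Step 1, it has probability at least $1/2$ for suitable $C$. If $\nu\ge\sqrt N$, then $\omega\ge c/\nu$ on $\mathcal A$, because $p$ is positive and continuous.

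If $\nu<\sqrt N$, consider any $\mathbf z$ with $(\xi,\mathbf z)\in\mathcal A$ for some $\xi$. These $\mathbf z$ have probability at least $1/2$. For a constant $\xi_0$ and large $N$, one has $\chi=1$ for all $|\xi|\le\xi_0$. On this interval, (9) gives

$$
\tfrac12\sqrt{\alpha N}\le\partial Q/\partial\xi\le2L\sqrt{\alpha N}.
$$

If $\xi_0$ is chosen large enough, $Q$ therefore sweeps over $[q-\sqrt N,q+\sqrt N]$. Substituting $Q$ for $\xi$ yields

$$
\mathrm E[\chi\omega\mid\mathbf z]\ge\frac{e^{-\xi_0^2/2}}{\sqrt{2\pi}}\cdot\frac{\Pr[|\zeta|\le1]}{2L\sqrt{\alpha N}} .
$$

In both cases $\kappa\ge c_1/S$. Now (6) follows from (9) and (11).

*Step 4: the matrix and the bias.* Write

$$
\nabla f_\sigma(\mathbf x+\eta\mathbf z)=\bar H\mathbf x+\nabla f_\sigma(\eta\mathbf z),\qquad \bar H=\int_0^1\nabla^2f_\sigma(\eta\mathbf z+r\mathbf x)\,dr .
$$

For $\nu<\sqrt N$, equation (10) gives $\mathbf d=-\kappa(H\mathbf x+\mathbf b)$ with

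$$
H=\frac{\mathrm E[\chi\omega\eta^2\bar H]}{t\kappa},\qquad\mathbf b=\frac{\mathrm E[\chi\omega\eta^2\nabla f_\sigma(\eta\mathbf z)]}{t\kappa}+O(e^{-c\sqrt N}).
$$

The fractions are weighted averages over $\{\chi>0\}$. Hence the spectrum of $H$ lies in $[1-o(1),L+o(1)]$, and $\|\mathbf b\|\le(1+o(1))L\sqrt N$.

For $\nu\ge\sqrt N$, integrate by parts without the cutoff. The same identity then holds exactly with

$$
H=\frac{\mathrm E[\omega\eta^2\bar H]}{t\kappa},\qquad\mathbf b=\frac{\mathrm E[\omega\eta^2\nabla f_\sigma(\eta\mathbf z)]}{t\kappa}. \tag{12}
$$

In this case $\omega\le C/S$, so removing $\chi$ changes the fractions only by $O(e^{-c\sqrt N})$. This proves (5).

*Step 5: cancellation of the bias.* Let $\nu\ge\sqrt N$ and $\varrho=\rho\sigma<\infty$. Fix $\eta$, and take expectations and $L^2$-norms over $\mathbf z$ only. Denote the even and odd parts of $\mathbf z\mapsto\nabla f_\sigma(\eta\mathbf z)$ by $\mathbf g_+$ and $\mathbf g_-$, and those of $\omega$ by $\omega_+$ and $\omega_-$.

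The Laplacian $\Delta f_\sigma$ is $\sqrt N\varrho$-Lipschitz, and the heat equation gives

$$
\mathrm Ef_\sigma(\mathbf u+\eta\mathbf z)=f_\sigma(\mathbf u)+\tfrac12\int_0^{\eta^2}\mathrm E\,\Delta f_\sigma(\mathbf u+\sqrt r\,\mathbf z)\,dr .
$$

Taking the gradient at $\mathbf u=\mathbf 0$ shows that $\|\mathrm E\mathbf g_+\|\le\frac12\eta^2\sqrt N\varrho$. The Jacobian of $\mathbf g_+$ has Frobenius norm at most $\eta^2\varrho\|\mathbf z\|$. The Poincaré inequality, applied to each component, gives

$$
\mathrm E\|\mathbf g_+\|^2\le2\eta^4N\varrho^2 .
$$

For a unit vector $\mathbf u$, the function $\mathbf u\cdot\mathbf g_-$ is centered and $L|\eta|$-Lipschitz. Thus $\|\mathbf u\cdot\mathbf g_-\|_{L^2}\le L|\eta|$.

The odd part $Q_-$ of $Q$ is centered, and $\|\nabla_{\mathbf z}Q_-\|\le|\eta|(L\|\mathbf x\|+\|\mathbf g_+\|)$. Since $p$ is Lipschitz,

$$
\|\omega_-\|_{L^2}\le C\nu^{-2}\|Q_-\|_{L^2}\le C\nu^{-2}|\eta|\big(\|\mathbf x\|+\eta^2\sqrt N\varrho\big).
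$$

Finally, $|\omega_+|\le C/\nu$, and by symmetry

$$
\mathrm E[\omega\,\mathbf u\cdot\nabla f_\sigma(\eta\mathbf z)]=\mathrm E[\omega_+\,\mathbf u\cdot\mathbf g_+]+\mathrm E[\omega_-\,\mathbf u\cdot\mathbf g_-].
$$

Apply the Cauchy–Schwarz inequality, multiply by $\eta^2$, and average over $\eta$. With $t\kappa\ge c/\nu$ in (12), one obtains

$$
|\mathbf u\cdot\mathbf b|\le C\sqrt N\varrho+C(\|\mathbf x\|+\sqrt N\varrho)/\nu ,
$$

which implies (7).

*Step 6: the case $\nu=0$.* As $\nu\downarrow0$, the quantile converges, and so does the indicator of $\{F<q\}$ almost surely. Hence $\mathbf d$ and $\psi$ converge to their noise-free values. Any limit point of the bounded triples $(\kappa,H,\mathbf b)$ satisfies (5) and (6). ∎

The lemma explains the control. Noise slows down the parent and the mutation strength through the same factor $\kappa$. The halving time of $\sigma$ therefore measures the relaxation time $1/\kappa$ of the parent. A population of that order keeps the accumulated sampling error below the mutation length.

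Apart from the bias, $\mathbf x=\mathbf y/\sigma$ contracts at a rate of at least $(1-LN\tau^2-o(1))\kappa$. On the sphere, this factor is the $\gamma^2$ of [OB24b].

## 3 Adaptive Population Control

The analysis has three parts. Sec. 3.1 bounds the fluctuations of a finite population, Sec. 3.2 treats one epoch, and Sec. 3.3 combines the epochs. From now on, $B\in\{1\}\cup[2,\infty)$ and $\alpha<1/(BL)$.

### 3.1 Finite Populations

Let $q$ be the $(\mu+1)$-th smallest normalized fitness in a generation, and let $t$ be the distribution function of $F$ evaluated at $q$. Then $t$ is distributed as the $(\mu+1)$-th smallest of $\lambda$ uniform variates. Since $\mu\le\vartheta\lambda<\mu+1$, Hoeffding's inequality gives

$$
\Pr[t\notin\mathcal J]\le2e^{-c\mu}. \tag{13}
$$

Given $q$, the selected offspring, taken in random order, are independent with the law conditioned on $F<q$. This is the standard conditioning property of order statistics. The new state is thus

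$$
\mathbf y+\sigma\big(\mathbf d(t)+\mathbf e\big),\qquad\sigma\,\big|1+\psi(t)+e'\big|,
$$

where, given $t$, the errors $\mathbf e$ and $e'$ are means of $\mu$ independent centered variates.

Let $\mathbf u$ be a unit vector, and let $Y$ be $\eta\,\mathbf u\cdot\mathbf z$ or $\xi$. Then $\mathrm Ee^{|Y|/4}\le C$. For $t\in\mathcal J$, conditioning on $F<q$ increases this bound by a factor of at most $2/\vartheta$. Hence both $X=\mathbf u\cdot\mathbf e$ and $X=\pm e'/\tau$ satisfy

$$
\mathrm E[e^{\theta X}\mid t]\le e^{C\theta^2/\mu}\qquad\text{for }|\theta|\le c\mu .
$$

Now consider successive generations $g$. Let the weights $a_g\in[0,2]$ be determined by the past and by $t_g$, and let them vanish when $t_g\notin\mathcal J$. The maximal inequality for the exponential supermartingale, optimized over $\theta$, gives

$$
\Pr\Big[\max_{k\le\bar G}\sum_{g<k}a_gX_g\ge r\Big]\le\exp\big(-c\mu\min\{r^2/\bar G,\,r\}\big). \tag{14}
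$$

### 3.2 Iteration over One Epoch

Since $1/(\alpha L)>B$, one can fix $\Gamma>2$ and $\beta$ with

$$
2^{-1/(\alpha L)}<\beta<\Gamma^{-B}.
$$

Put $K_1=6L\Gamma/(1-\beta\Gamma)$. Lemma 1 will be used with $K=2K_1+12L$.

**Lemma 2.** *Let an epoch start at $(\mathbf y,s)$ with $\|\mathbf y\|\le K_1\sqrt Ns$, and put $S=\sqrt N+\sigma_\zeta/s^2$. Suppose that $\mu\ge mSM$, where $M\ge1$ and $m$ exceeds a suitable constant. With probability at least $1-e^{-cm\sqrt N}$, the epoch ends after $T\in[c_2S,C_2S]$ generations in a state $(\mathbf y',s')$ that satisfies*

$$
s/\Gamma\le s'\le s/2,\qquad\|\mathbf y'\|\le\beta\|\mathbf y\|+6L\sqrt Ns. \tag{15}
$$

*If $\sigma_\zeta\ge4\sqrt Ns^2$ and $\rho<\infty$, then on the same event*

$$
\|\mathbf y'\|\le\beta\|\mathbf y\|+C\sqrt Ns\,\big(M^{-1/2}+\rho s\big). \tag{16}
$$

*Proof.* Number the generations from $g=0$, and let the ES continue with the same $\mu$ beyond the end of the epoch. Call generation $g$ *regular* if

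$$
s/2<\sigma_g\le2s,\qquad\|\mathbf y_g\|\le K\sqrt N\sigma_g,\qquad t_g\in\mathcal J .
$$

In a regular generation, Lemma 1 applies with $c_1/(4S)\le\kappa_g\le4C_1/S$.

Put $\bar G=\lceil8S/(\alpha c_1)\rceil$. Let $G$ be the first generation that is not regular, or $\bar G$ if that is smaller. For $g\le G$, define

$$
\Theta_g=\sum_{i<g}\kappa_i,\qquad\mathbf Z_g=\sum_{i<g}\sigma_i\mathbf e_i,\qquad Z'_g=\sum_{i<g}\sigma_ie'_i .
$$

*The good event.* Consider the event that $t_g\in\mathcal J$ for all $g\le\bar G$ and that

$$
\max_{g\le G}\|\mathbf Z_g\|\le s\sqrt{N/M},\qquad\max_{g\le G}|Z'_g|\le sN^{-1/4}. \tag{17}
$$

Use (13), and use (14) with $a_g=\mathbb 1_{\{g<G\}}\sigma_g/s$. For $\mathbf Z_g$, take a union bound over a $\frac12$-net of the unit sphere with at most $5^N$ points. Since $\mu\ge mSM$, $\bar G\le CS$, $S\ge\sqrt N$, and $\tau\le N^{-1/2}$, the event fails with probability at most

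$$
CSe^{-cmS}+5^Ne^{-cmN}+2e^{-cm\sqrt N}.
$$

For large $m$, this is at most $e^{-cm\sqrt N}$ with a smaller $c$. The rest of the proof takes place on the good event.

*The mutation strength.* Put $\bar\sigma_g=\sigma_g-Z'_g$. For $g<G$ one has $\bar\sigma_g=(1+o(1))\sigma_g$ and $\psi_g=o(1)$. Hence

$$
\sigma_g(1+\psi_g+e'_g)=\bar\sigma_g+\sigma_g\psi_g+Z'_{g+1}\ge(\tfrac12-o(1))s>0 .
$$

The absolute value in the update is therefore inactive, and $\bar\sigma_{g+1}=\bar\sigma_g\big(1+(1+o(1))\psi_g\big)$. By (6), for all $g\le G$,

$$
(1-o(1))\alpha\Theta_g\le\ln(s/\bar\sigma_g)\le(1+o(1))\alpha L\Theta_g,\qquad\tfrac12-o(1)\le\frac{\sigma_g}s\le1+o(1). \tag{18}
$$

In particular, $\alpha\Theta_G\le\ln2+o(1)$. Since $G=\bar G$ would imply $\alpha\Theta_G\ge2$, it follows that $G<\bar G$.

*The parent.* Put $\bar{\mathbf y}_g=\mathbf y_g-\mathbf Z_g$. For $g<G$, equation (5) gives

$$
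\bar{\mathbf y}_{g+1}=(I-\kappa_gH_g)\bar{\mathbf y}_g-\kappa_g(H_g\mathbf Z_g+\sigma_g\mathbf b_g).
$$

Since $\kappa_g=o(1)$, one has $\|I-\kappa_gH_g\|\le1-(1-o(1))\kappa_g$. Suppose that $\|H_g\mathbf Z_g+\sigma_g\mathbf b_g\|\le D+o(1)\|\bar{\mathbf y}_g\|$ for all $g<G$. Then induction yields

$$
\|\mathbf y_G\|\le e^{-(1-o(1))\Theta_G}\|\mathbf y\|+(1+o(1))D+s\sqrt{N/M}. \tag{19}
$$

By (5), (17), and (18), the value $D=(4+o(1))L\sqrt Ns$ is admissible. The last two terms of (19) then add up to at most $6L\sqrt Ns$.

*The end of the epoch.* Suppose that $\sigma_G>s/2$. Then $\|\mathbf y_G\|\le(K_1+6L)\sqrt Ns\le K\sqrt N\sigma_G$, so $G$ is regular. This contradicts $G<\bar G$. Hence $\sigma_G\le s/2$ and $T=G\le C_2S$.

Now (18) gives $s'\ge s/\Gamma$ and $\alpha L\Theta_G\ge\ln2-o(1)$. The last inequality implies both $T\ge c_2S$ and $e^{-(1-o(1))\Theta_G}\le\beta$. This proves (15).

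If $\sigma_\zeta\ge4\sqrt Ns^2$, then $\nu\ge\sqrt N$ in every regular generation. By (7),

$$
\sigma_g\|\mathbf b_g\|\le C\sqrt N\rho s^2+C(\|\bar{\mathbf y}_g\|+\|\mathbf Z_g\|)/\sqrt N .
$$

Thus $D=C\sqrt Ns(M^{-1/2}+\rho s)$ is admissible in (19), which proves (16). ∎

### 3.3 Scaling Properties of the Controlled ES

**Theorem 1.** *Fix $L\ge1$, $\vartheta\in(0,1)$, a positive Lipschitz density $p$, an exponent $B\in\{1\}\cup[2,\infty)$, and $0<\alpha<1/(BL)$. There are constants $N_0,\mu_*,C_0,C,c>0$, depending only on these data, with the following property.*

*Let $N\ge N_0$, $\mu_0\ge\mu_*$, $\rho\in[0,\infty]$, $f\in\mathcal F(L,\rho)$, $\sigma_\zeta\ge0$, and $\varepsilon>0$. Run Algorithm 1 with $\tau=\sqrt{\alpha/N}$ from a state that satisfies (2). Put*

$$
\Lambda=\ln(2+R^2/\varepsilon),\qquad W=\sqrt N\sigma_\zeta/\varepsilon .
$$

*With probability at least $1-\Lambda e^{-c\mu_0\sqrt N}$, the algorithm returns an $\varepsilon$-optimal point after at most $C\sqrt N(\Lambda+W)$ generations and at most*

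$$
C\mu_0N\Big(\Lambda+W^2\min\big\{1,\rho\sqrt{\varepsilon/N}\big\}+W^{1+1/B}\Big) \tag{20}
$$

*evaluations.*

*Proof.* In this proof, $\mathbf y_j$ denotes the parent at the start of epoch $j$. Put

$$
v_j=\frac{\sigma_\zeta}{\sqrt Ns_j^2},\qquad S_j=\sqrt N(1+v_j).
$$

Ignore the stopping test for the moment. Call an epoch *successful* if the conclusions of Lemma 2 hold for it.

*Stability.* As long as all earlier epochs are successful,

$$
\|\mathbf y_j\|\le K_1\sqrt Ns_j,\qquad c_3S_j\le T_j\le C_3S_j, \tag{21}
$$

where $c_3=\min\{1/2,c_2\Gamma^{-2}\}$ and $C_3=\max\{2,C_2\}$. For $j=0$, this follows from (2). The induction step follows from Lemma 2, the identity $\Gamma(\beta K_1+6L)=K_1$, and the inequalities $S_j\le S_{j+1}\le\Gamma^2S_j$.

By (21), Lemma 2 applies to epoch $j$ with $m=c_3\mu_0$ and $M=M_j$. Given a successful past, this epoch fails with probability at most $e^{-c\mu_0\sqrt N}$. All estimates below refer to a successful run.

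*Accuracy.* Define

$$
\bar M_j=\max\big\{1,\min\{v_j^{B-1},(\rho s_j)^{-2}\}\big\},\qquad h_j=s_j^2/\bar M_j ,
$$

with $\bar M_j=1$ for $B=1$. By (21), $c\bar M_j\le M_j\le C\bar M_j$. In every epoch,

$$
\|\mathbf y_{j+1}\|\le\beta\|\mathbf y_j\|+C\sqrt{Nh_j}. \tag{22}
$$

Indeed, if $v_j<4$ or $\rho s_j\ge1$, then $\bar M_j\le4^{B-1}$, and (22) follows from (15). Otherwise $\rho s_j\le\bar M_j^{-1/2}$, and (22) follows from (16).

Because $B=1$ or $B\ge2$, one has $\bar M_j\le\bar M_{j+1}\le\Gamma^{2B-2}\bar M_j$. Hence $h_j\le\Gamma^{2B}h_{j+1}$. The ratios $r_j=\|\mathbf y_j\|/\sqrt{Nh_j}$ thus satisfy

$$
r_0\le1,\qquad r_{j+1}\le\beta\Gamma^Br_j+C .
$$

Since $\beta\Gamma^B<1$, they are bounded by a constant. Consequently,

$$
f(\mathbf y_j)\le\tfrac L2\|\mathbf y_j\|^2\le C_0Ns_j^2/M_j
$$

for a suitable $C_0$. This defines the constant in the stopping test, so the returned point is $\varepsilon$-optimal.

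As $s_j\le2^{-j}R/\sqrt N$, the test succeeds at an index $j_*\le C\Lambda$. A union bound over these epochs gives the stated probability, after increasing $\mu_*$ and decreasing $c$.

*Cost.* Epoch $j$ takes at most $C\sqrt N(1+v_j)$ generations and $C\mu_0N(1+v_j)^2\bar M_j$ evaluations. The epochs with $v_j\le1$ have $\bar M_j=1$ and account for the terms containing $\Lambda$.

Since $v_{j+1}\ge4v_j$ and $\bar M_j$ does not decrease, the remaining epochs together cost at most a constant times the bound for $j=j_*-1$. Drop this index and assume $v>1$. The stopping test failed in this epoch, so $h\ge c\varepsilon/N$. Therefore

$$
v\le v\bar M=\frac{\sigma_\zeta}{\sqrt Nh}\le CW .
$$

This bounds the number of generations. It remains to bound $v^2\bar M$.

If $\bar M=v^{B-1}$, then $v^B\le CW$, and so $v^2\bar M=v^{B+1}\le CW^{1+1/B}$.

Otherwise $\bar M=\max\{1,(\rho s)^{-2}\}$. Inserting $s^2=h\bar M$ gives $1/\bar M\le\min\{1,\rho\sqrt h\}$. Thus

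$$
v^2\bar M=\frac{\sigma_\zeta^2}{Nh^2\bar M}\le\frac{\sigma_\zeta^2}{N}\min\{h^{-2},\rho h^{-3/2}\}\le CW^2\min\big\{1,\rho\sqrt{\varepsilon/N}\big\}.
$$

This proves (20). ∎

If $\Lambda\le e^{\sqrt N}$, a constant $\mu_0$ makes the failure probability at most $e^{-\sqrt N}$. For still smaller $\varepsilon$, one may take $\mu_0$ of order $(\ln\Lambda)/\sqrt N$, which costs a doubly logarithmic factor.

For $B=1$, the bound (20) gives (3). Without noise, (21) shows that $\mu$ stays of order $\sqrt N$. Under strong noise, $\mu$ grows like $\sigma_\zeta/\sigma^2$, although the algorithm never re-evaluates a point or estimates $\sigma_\zeta$ from fitness values.

For $B=3$, the inequality $W^{4/3}\le W^2\rho\sqrt{\varepsilon/N}$ holds whenever $\varepsilon\le\rho^6\sigma_\zeta^4/N$. Also $W^{4/3}\le1+W^2$. In this range the last term of (20) is absorbed by the first two, which gives (4).

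On quadratics, where $\rho=0$, the only noise term is $NW^{1+1/B}$. Its exponent can be brought arbitrarily close to one by choosing $N\tau^2$ small and $B$ large.

## 4 Lower Bounds

The following bounds are essentially known. Part (a) is the hypercube argument used in [Sha13, APT20, YWH+24], and part (b) is the counting argument of [TG06]. Proofs are included so that the bounds apply to exactly the present classes and parameter ranges.

Call an algorithm *selection-based* if it receives one bit per evaluation, namely whether the point was selected within its generation. Algorithm 1 is selection-based.

**Theorem 2.** *Let $L>1$ and $0<\varepsilon\le R^2/(16L)$. Suppose that, for every $f\in\mathcal F(L,\rho)$ with $\|\hat{\mathbf y}\|\le R$, an algorithm returns an $\varepsilon$-optimal point within $n$ evaluations with probability at least $3/4$.*

*(a) If $\mathcal I=\int p'^2/p<\infty$, then*

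$$
n\ge cNW^2\min\{1,\rho\sqrt{\varepsilon/N}\},
$$

*where $c>0$ depends only on $L$ and $\mathcal I$. This holds even if the algorithm sees the fitness values and knows $\sigma_\zeta$.*

*(b) If the algorithm is selection-based, then $n\ge\frac N2\log_2\frac{R^2}{2\varepsilon}-2$.*

*Proof.* (a) One may assume that $\sigma_\zeta,\rho>0$ and that the algorithm always returns a point after $n$ evaluations. Put

$$
u=\sqrt{16L\varepsilon/N},\qquad A=\min\{(L-1)/2,\sqrt{\rho u}\}.
$$

For $\mathbf a\in\{\pm1\}^N$, define

$$
f_{\mathbf a}(\mathbf y)=\sum_{i=1}^N\Big(\frac{1+L}4y_i^2-a_i\frac{u^2}A\sin\frac{Ay_i}u\Big).
$$

Each summand has a second derivative with values in $[1,L]$ and Lipschitz constant $A^2/u\le\rho$. At zero, it has value $0$ and slope $-a_iu$. Hence $f_{\mathbf a}\in\mathcal F(L,\rho)$ and $\|\hat{\mathbf y}\|\le\sqrt Nu\le R$.

The minimum of each summand is at most $-u^2/(2L)$. By convexity, the summand is nonnegative when $a_iy_i\le0$. An $\varepsilon$-optimal point therefore has at most $N/8$ coordinates with $a_iy_i\le0$. For every $\mathbf a$, the expected fraction of such coordinates in the output is at most $3/8$.

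Averaging over $i$ and $\mathbf a$ yields two sign vectors that differ in one coordinate and whose error probabilities in that coordinate sum to at most $3/4$. The laws of the two runs have total variation distance at least $1/4$.

The two functions differ by at most $2u^2/A$. Hence the two laws of a single observation have Hellinger affinity at least $1-\mathcal Iu^4/(2A^2\sigma_\zeta^2)$, wherever the point is chosen. Integrating over the observations from last to first shows that the two runs have affinity at least $1-n\mathcal Iu^4/(2A^2\sigma_\zeta^2)$.

The squared total variation distance is at most $2(1-\text{affinity})$. It follows that $n\ge A^2\sigma_\zeta^2/(16\mathcal Iu^4)$, which is the claim.

(b) Let $f(\mathbf y)=\frac12\|\mathbf y-\hat{\mathbf y}\|^2$, with $\hat{\mathbf y}$ uniform in the ball of radius $R$. Given its internal randomness, the algorithm has fewer than $2^{n+1}$ possible outputs. Its success probability is therefore at most $2^{n+1}(2\varepsilon/R^2)^{N/2}$. ∎

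Under the assumptions of both theorems and for $\Lambda\le e^{\sqrt N}$, the rule (1) is thus optimal up to a constant factor among all selection-based algorithms on $\mathcal F(L,\infty)$. The control with $B=3$ is optimal in the same sense on $\mathcal F(L,\rho)$ for $\varepsilon\le\rho^6\sigma_\zeta^4/N$. When the noise term dominates, access to the fitness values would save at most a constant factor.

## 5 Log-Normal Mutation Sampling

The standard operator $\sigma\mathrm{SA}_L$ uses $\eta=e^{\tau\xi}$. Its upward bias is known [OB24a, OB24b]. Under noise, the bias keeps $\sigma$ away from zero, which helps on quadratics [HB16, BH17]. The next result shows that it prevents convergence on a function that is only slightly asymmetric.

**Theorem 3.** *Let $N\ge1$, $L>1$, $\vartheta\in(0,1)$, and $\rho,\tau,\sigma_\zeta>0$, and let $p$ be a positive Lipschitz density. There are $f\in\mathcal F(L,\rho)$ and $\delta>0$ with the following property. For every initial state, and every rule that chooses $\mu\ge2$ from the past with $\lambda=\lceil\mu/\vartheta\rceil$, the $\sigma\mathrm{SA}_L$-ES satisfies*

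$$
\limsup_{g\to\infty}\|\mathbf y^{(g)}-\hat{\mathbf y}\|\ge\delta\qquad\text{almost surely.}
$$

*Proof.* Constants may now depend on all parameters except $\mu$. Write $\langle\cdot\rangle$ for the mean over the selected offspring. For small $a>0$, the function

$$
f(\mathbf y)=\frac{1+L}4\|\mathbf y\|^2+\frac{a\,y_1^3}{\sqrt{1+y_1^2}}
$$

belongs to $\mathcal F(L,\rho)$ and has $\hat{\mathbf y}=\mathbf 0$.

*Small mutation strengths do not persist.* For independent copies $\eta_1,\eta_2$, the inequality of arithmetic and geometric means gives $\mathrm E\ln\frac{\eta_1+\eta_2}2>0$. Hence $\mathrm E\big(\frac{\eta_1+\eta_2}2\big)^{-k}<1$ for some $k>0$. By convexity, $\langle\eta\rangle^{-k}$ is at most the average of $\big(\frac{\eta_l+\eta_{l'}}2\big)^{-k}$ over all selected pairs.

Use $t$ as in Sec. 3.1 and $w$ as in the proof of Lemma 1. Given $t$, a random selected pair has density $w_1w_2/t^2$ with respect to the unconditioned law. For $\|\mathbf y\|\le1$ and $\sigma\le1$, the standard deviation of $f(\mathbf y+\sigma\eta\mathbf z)$ is at most $C\sigma$. Thus $\|w-t\|_{L^2}\le C\sigma$. Moreover,

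$$
\mathrm Et^{-2}=\frac{\lambda(\lambda-1)}{\mu(\mu-1)}\le C.
$$

The Cauchy–Schwarz inequality now gives

$$
\mathrm E\langle\eta\rangle^{-k}\le\mathrm E\Big(\frac{\eta_1+\eta_2}2\Big)^{-k}+C\sigma .
$$

For some $s_0>0$, the right side is at most $1-c$ on the set $\mathcal D=\{\|\mathbf y\|\le1,\ \sigma\le s_0\}$. Starting in $\mathcal D$, the probability of staying there for $g$ generations is then at most $(s_0/\sigma)^k(1-c)^g$. Almost surely, the ES never remains in $\mathcal D$ forever.

*Larger mutation strengths move the parent.* The rescaled function is

$$
f_\sigma(\mathbf u)=\frac{1+L}4\|\mathbf u\|^2+\frac{a\,u_1^3}{\sqrt{\sigma^{-2}+u_1^2}} .
$$

Both $f_\sigma$ and $\nu$ extend continuously to $1/\sigma=0$. As in Step 6 of Lemma 1, the first component $d_1$ of $\mathbf d$ is continuous in $(\mathbf x,1/\sigma,t)\in\mathbb R^N\times[0,1/s_0]\times\mathcal J$.

Let $\mathbf x=\mathbf 0$. Replacing $z_1>0$ by $-z_1$ strictly lowers $F$. With positive probability, this moves $F$ from above $q$ to below $q$. For $\nu>0$ this holds because $p>0$. For $\nu=0$ it holds on a nonempty open set of mutations. Hence $d_1<0$.

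By compactness, there is $c_4>0$ such that $d_1\le-2c_4$ whenever $\|\mathbf x\|\le c_4$, $\sigma\ge s_0$, and $t\in\mathcal J$. In every such state, the event $\langle\eta z_1\rangle\le-c_4$ has probability bounded below uniformly in $\mu$. For large $\mu$, this follows from (13) and Chebyshev's inequality given $t$. For bounded $\mu$, it suffices that all offspring satisfy $\eta z_1\le-c_4$.

Take $\delta=\min\{1,c_4s_0/3\}$, and consider the event that $\|\mathbf y^{(g)}\|\le\delta$ for all large $g$. On this event, $\sigma^{(g)}>s_0$ infinitely often, almost surely, by the first part. The conditional Borel–Cantelli lemma then yields infinitely many steps of length at least $c_4s_0>2\delta$. The event therefore has probability zero. ∎

## 6 Conclusion

On strongly convex functions in high dimensions, the halving time of a self-adapted mutation strength is enough to size the population. Under the assumptions of Theorems 1 and 2, the ES with normal sampling is optimal up to constants in the dimensionality, the noise strength, and the accuracy, including the noise-free case. The factor $1-N\tau^2$ found in [OB24b] reappears as the stability margin $1-LN\tau^2$, which does not depend on the noise. The two sampling operators are nearly interchangeable on the noise-free sphere for small $\tau$. Under noise, log-normal sampling can fail for every population control.

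The results have several limitations. The constants, including $N_0$ and $\mu_*$, are not explicit, and no optimality in $L$ is claimed. The choice of $\tau$ requires a bound on $L$, and the faster rate (4) requires a bound on $\rho$. The last term of (20) has no matching lower bound. It is open whether covariance adaptation can remove the dependence on $L$, and whether a population control can also adapt to an unknown $\rho$.
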